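\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Optimal Simulation of Structured Neural Networks via Kronecker Dual Layer Architectures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent\rule{\textwidth}{0.8pt}

\begin{abstract}
A Kronecker dual layer (KDL) replaces a dense weight matrix by left and right multiplications of a matrix-valued state. Existing error bounds for such layers require the replaced matrix to be close to one of low Kronecker rank. We show that no such hypothesis is needed. Consider any layer that arranges its inputs into matrices, multiplies them by weight matrices, and adds up the results, using $w$ weights and handling $m$ data entries. Dense, pruned, grouped, convolutional and tensorized layers all have this form. KDL networks of rank $k$ with $n\times n$ states, $n^2\gtrsim m$, approximate every such layer to arbitrary accuracy with depth of order
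\[
1+\frac{w}{kn^2}+\frac{\log m}{\log(kn^2/m)},
\]
and this order is optimal for $m\le w\le m^2$. In particular, $O(w+m\log m)$ parameters at rank one suffice, however many arithmetic operations the layer performs. Thus rank-one KDL networks approximate every target as economically as any network built from these layers, up to one logarithmic factor, which cannot be removed.
\end{abstract}

\section{Introduction}
Much of the cost of a deep network lies in its weight matrices, and many kinds of structure have been imposed on them to reduce it. Hogue, Kirby and Narayan \cite{HKN} proposed one of the simplest. Their Kronecker dual layer (KDL) stores $n^2$ nodes as an $n\times n$ matrix and acts on it by a right and a left multiplication, each followed by a bias and an activation. A layer with $k$ such terms has $O(kn^2)$ parameters in place of $n^4$. In their experiments, KDL networks (KDL-NNs) with $k=1$ or $2$ matched or improved on fully connected ones. Their error bound does not account for this: it depends on the discarded Kronecker singular values of a trained dense network, and they found that truncating such a network requires nearly full rank. They leave open which targets suit a KDL-NN, how large the rank should be, and whether splittings of higher order help.

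We answer these questions at the level of expressive power by determining the cost of simulating other architectures. The difficulty is that a KDL applies the \emph{same} matrix to every row of its state, whereas a pruned or grouped layer uses different weights in different places. We show that a bounded number of KDLs can give each group of rows its own part of the shared matrix, with only a constant-factor loss in the number of usable weights.

The paper makes four contributions: (i) we determine up to absolute constants the depth a KDL-NN of given rank and shape needs to simulate all layers with $w$ weights and $m$ data entries (Theorem~\ref{thm:main}); (ii) we deduce that the worst-case parameter cost is $\Theta(w+m\log m)$, and characterize up to a logarithm the number of KDL parameters needed for any target and accuracy (Corollaries~\ref{cor:par} and \ref{cor:char}); (iii) we transfer the construction to the MLP-Mixer (Corollary~\ref{cor:mixer}); and (iv) for ReLU we give an exact simulation of almost linear size that does not enlarge the weights (Theorem~\ref{thm:exact}).

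\subsection{Related work}
Kronecker layers have been studied from several directions: (i) sums of Kronecker products are used as weight matrices in \cite{Zhou}; (ii) approximation guarantees for small Kronecker rank are proved in \cite{Hameed,HKN}, in both cases in terms of the discarded singular values; and (iii) Hayase and Karakida \cite{HK} write the MLP-Mixer \cite{Mixer} as a wide sparse network with Kronecker weights, and find experimentally that it behaves like an unstructured sparse network. We prove the reverse containment: every layered sparse network is simulated by a Mixer.

The closest simulation result is that of Dao et al.\ \cite{Kaleidoscope}, who represent a linear circuit of size $s$ and depth $d$ by butterfly matrices with $O(ds\log s)$ parameters; see also \cite{Monarch}. There each parameter sits on its own connection, and the bound charges for every arithmetic operation. Here the simulating weights are shared, and a shared weight of the target is charged only once. Rank--depth tradeoffs for simulating dense layers by diagonal plus low-rank layers appear in \cite{DLoR}.

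Our proofs build on several classical ideas. The central Lemma~\ref{lem:band} extends Strassen's degeneration of a matrix product to independent scalar products \cite{Strassen}, and realizes it inside the network. Lemma~\ref{lem:chirp} uses standard identities for quantum gates \cite{NC}. Routing follows \cite{Benes,Thompson}, and activations are linearized as in \cite{KL}. The lower bound applies the dimension method of Shoup and Smolensky \cite{SS}, and parallels the bound for switching networks in \cite{PY}. The exact simulation uses the constructions of Behrend \cite{Behrend} and Ruzsa and Szemer\'edi \cite{RS}.

\subsection{Notation}
Vectors are bold and matrices are uppercase. We write $[n]=\{0,\dots,n-1\}$ and index entries from zero. Logarithms are in base two, and implied constants are absolute. The entrywise product is $\circ$, and a \emph{mask} is a matrix with entries in $\{0,1\}$. The \emph{side} of a matrix is the larger of its dimensions. For $\bm x\in\R^d$, $\mat(\bm x)$ is the square matrix of side $\lceil\sqrt d\,\rceil$ filled by columns and padded with zeros.

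The activation $\phi:\R\to\R$ acts entrywise, and is always locally Lipschitz and not affine. For lower bounds we also take it to be \emph{tame}, meaning definable in an o-minimal expansion of the real field \cite{vdD}. ReLU, tanh and the sigmoid are tame \cite{Wilkie}.

\section{Tied Networks}
We first describe the networks to be simulated. A linear map $T:\R^d\to\R^{d'}$ is \emph{tied of type $(w,m)$} if $T\bm x$ can be computed as follows.
\begin{enumerate}
\item \emph{Gather.} Form finitely many matrices $X_g\in\R^{a_g\times b_g}$, each entry of which is zero or a prescribed coordinate of $\bm x$. Repetitions are allowed.
\item \emph{Multiply.} Compute $Y_g=X_gV_g$ for weight matrices $V_g\in\R^{b_g\times c_g}$.
\item \emph{Scatter.} Add each entry of each $Y_g$ to a prescribed output coordinate, or discard it.
\end{enumerate}
The number of weights and the number of data entries must satisfy
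\[
\sum_g b_gc_g\le w,\qquad d+d'+\sum_g a_g(b_g+c_g)\le m.
\]
The operation count $\sum_g a_gb_gc_g$ is not charged. Table~\ref{tab} lists examples.

A \emph{tied layer} computes $T\bm x+\bm b$ and then applies $\phi$ to a prescribed, possibly empty, set of coordinates. A \emph{tied network} is a composition of tied layers. If these have types $(w_\ell,m_\ell)$, its \emph{size} is $s=\sum_\ell(w_\ell+m_\ell)$. Since activations are optional, this covers factorized matrices, as well as skip connections carried from layer to layer.

\begin{table}[!htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Linear map on $\R^N$ & $w$ & $m$\\\midrule
Dense & $N^2$ & $4N$\\
Pruned, with $s$ nonzeros in any pattern & $s$ & $2s+2N$\\
Independent $b\times b$ blocks between two permutations & $bN$ & $4N$\\
One $b\times b$ matrix applied along a mode of a tensor & $b^2$ & $4N$\\
Convolution with $\kappa$ taps and $c$ channels & $\kappa c^2$ & $(\kappa+3)N$\\
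\bottomrule
\end{tabular}
\caption{Types of some common layers. The third row includes butterfly and Monarch factors.}\label{tab}
\end{table}

\section{The Kronecker Product}
After vectorization, the map $X\mapsto\sum_{t=1}^rR_tXL_t$ has matrix $\sum_tL_t^T\otimes R_t$. The best Frobenius approximation of a matrix by such a sum is found by truncating the singular value decomposition of a rearrangement of it \cite{VLP}. Truncation can be very poor. For $X\mapsto X^T$ on $n\times n$ matrices, all $n^2$ singular values equal one, so the relative squared error is $1-r/n^2$.

Compositions of short sums do much better once masks are allowed between them. A \emph{step of rank $r$ and side $v$} is a map
\[
X\mapsto M\circ\sum_{t=1}^rR_tXL_t,
\]
where $M$ is a mask and all matrices have side at most $v$. Padding with zeros and cropping are steps of rank one. The proof of Lemma~\ref{lem:chirp} shows that transposition takes only $O(1)$ steps of rank one and side $O(n)$. In addition, rank can always be exchanged for side or for more steps.

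\begin{lemma}\label{lem:exchange}
For integers $k,q\ge1$, a step of rank $r$ and side $v$ is a composition of $O(1+r/(kq^2))$ steps of rank $k$ and side $3qv$.
\end{lemma}

The proof is in Appendix~\ref{app:main}.

\section{Kronecker Dual Layer Networks}
This section recalls the architecture and states our results.

\subsection{KDL-NN architecture}
Following \cite{HKN}, a KDL of rank $k$ is the map
\begin{equation}\label{eq:kdl}
X\mapsto\phi_1\Big(\sum_{t=1}^k\big(R_t\,\phi_2(XL_t+B_t)+B_t'\big)\Big),
\end{equation}
whose parameters are the weight matrices $L_t,R_t$ and the bias matrices $B_t,B_t'$. We take $\phi_1=\phi$, and $\phi_2$ is either $\phi$ or the identity. The latter, \emph{simplified}, layer is an ordinary layer whose weight matrix has Kronecker rank at most $k$. All results hold for both choices.

A KDL-NN of depth $D$ is a composition of $D$ such layers, with $\phi_1$ omitted from the last. Inputs and outputs are stored in the positions given by $\mat$. The KDL-NN of \emph{side $n$} has $n\times n$ states between its layers, and so has at most $4kn^2D$ parameters when its input and output have side at most $n$. By zero padding it contains the networks with smaller states.

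An architecture \emph{simulates} a function if, for every compact set and every $\varepsilon>0$, some choice of parameters approximates the function uniformly within $\varepsilon$ on that set. The architecture does not depend on $\varepsilon$.

\subsection{Simulation analysis for KDL-NN architectures}
Our main result gives the tradeoff between rank, side and depth.

\begin{theorem}\label{thm:main}
There are absolute constants $C\ge2$ and $c>0$ with the following property. Let $k\ge1$ and $n^2\ge Cm$, and put
\[
\Delta=1+\frac{w}{kn^2}+\frac{\log m}{\log(kn^2/m)}.
\]
\begin{enumerate}
\item[(a)] The KDL-NN of rank $k$, side $n$ and depth $\lceil CH\Delta\rceil$ simulates every tied network with $H$ layers of type $(w,m)$.
\item[(b)] Let $\phi$ be tame and $C\le m\le w\le m^2$. If the KDL-NN of rank $k$, side $n$ and depth $D$ simulates every tied map of type $(w,m)$, then $D\ge c\Delta$.
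\end{enumerate}
\end{theorem}

Taking rank one and the smallest permitted side gives the parameter cost.

\begin{corollary}\label{cor:par}
A tied network with layers of types $(w_\ell,m_\ell)$ is simulated by a rank-one KDL-NN with $O\big(\sum_\ell(w_\ell+m_\ell\log m_\ell)\big)$ parameters. If $\phi$ is tame and $C\le m\le w\le m^2$, some tied map of type $(w,m)$ requires $\Omega(w+m\log m)$ parameters in every KDL-NN that simulates it, whatever its ranks, shapes and depth.
\end{corollary}

\begin{corollary}\label{cor:char}
Let $F$ be a function on a compact subset of $\R^d$, and let $\varepsilon>0$. Let $s$ be the least size of a tied network, and $P$ the least number of parameters of a rank-one KDL-NN, that approximates $F$ with uniform error less than $\varepsilon$. Then
\[
s=O(P+d)\qquad\text{and}\qquad P=O(s\log s).
\]
\end{corollary}

The construction does not depend on having a separate bias for each node. An MLP-Mixer without normalization alternates maps
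\[
Z\mapsto Z+R'\phi(RZ+\bm b\bm 1^T)+\bm b'\bm 1^T
\]
with maps of the same form acting on $Z^T$.

\begin{corollary}\label{cor:mixer}
If $\phi$ is not a polynomial, the networks in Theorem~\ref{thm:main}(a) are also simulated by a Mixer without normalization that has $O(H\Delta)$ blocks and matrices of side $O(n)$. Here $\Delta$ is evaluated at $k=1$ and the input is padded with zeros.
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and the other results of this section in Appendix~\ref{app:rest}. The term $w/(kn^2)$ is the cost of storing the weights, and the logarithmic term is the cost of moving data to them. Once the state is large enough to hold the data, rank and side matter in the worst case only through $kn^2$, and the inner activation changes the depth by at most a constant factor. For example, at the smallest side, dense $N\times N$ layers take $O(1+N/k)$ KDLs. Pruned layers with $s\ge N$ nonzeros take $O(1+\log s/\log(2k))$.

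Corollary~\ref{cor:char} says that a target suits a KDL-NN exactly when some small tied network approximates it, up to the logarithm. No alignment of the data with the rows and columns of $\mat(\bm x)$ is required. Every approximation rate for layered sparse networks therefore carries over to rank-one KDL-NNs with that loss. The higher-order splittings of \cite{HKN} are tied networks too, so they can save at most a logarithmic factor in weights plus nodes.

\subsection{Numerical cost and exact representation}
The construction behind Theorem~\ref{thm:main} uses weights of very different magnitudes as $\varepsilon\to0$. For ReLU this can be avoided at a subpolynomial cost.

\begin{theorem}\label{thm:exact}
Let $\phi$ be ReLU. On any compact set, a tied network of size $s$ with $H$ layers is equal to a rank-one KDL-NN with depth $O(H\log s)$ and $s\,2^{O(\sqrt{\log s})}$ parameters. Every weight of the latter is, up to sign, $0$, $1$ or a weight of the tied network.
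\end{theorem}

These bounds concern parameters. A KDL takes $O(kn^3)$ operations with ordinary matrix multiplication, so the simulation can be slower than its target. The gap between parameters and operations also limits simulation in the opposite direction. A \emph{pruned architecture} is a fixed layered graph with an independent weight on each edge, and with a bias and an optional activation at each node. Let $\omega$ be the exponent of matrix multiplication.

\begin{proposition}\label{prop:omega}
Let $\phi$ be tame and $n\ge2$. There is $L\in\R^{n\times n}$ such that every pruned architecture simulating $X\mapsto XL$ on $\R^{n\times n}$ has at least $n^\omega$ edges.
\end{proposition}

Thus KDL-NNs simulate pruned networks with logarithmic overhead, while the reverse overhead is polynomial unless $\omega=2$.

\section{Conclusions}
We have found the optimal depth and parameter count with which KDL-NNs simulate an arbitrary tied layer. Rank one attains the optimal parameter count, and decay of Kronecker singular values plays no role.

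The results concern representation and do not show that gradient descent finds these networks. They do not cover attention or normalization, and weights shared between different layers are counted once per layer. The lower bounds are for a single layer, so it remains open whether some of the routing cost can be amortized across a deep nonlinear network. We also do not know whether the overhead in Theorem~\ref{thm:exact} can be made logarithmic.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
After proving Lemma~\ref{lem:exchange}, we show in Lemma~\ref{lem:real} that KDLs simulate steps. The upper bound is then linear algebra. Lemmas~\ref{lem:chirp} and \ref{lem:band} apply different matrices to different rows, Lemma~\ref{lem:route} treats gathers and scatters, and Lemma~\ref{lem:pack} packs all products of a tied map into one state. Lemmas~\ref{lem:jac} and \ref{lem:count} give the lower bound. The proof of the theorem comes last.

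\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
First consider a sum with $kq^2$ terms $R_{tij}XL_{tij}$, where $t\le k$ and $i,j\in[q]$. Let $\widehat R_t$ have $(i,j)$ block $R_{tij}$, and let $\widehat L_t$ have $(j,i)$ block $L_{tij}$. The given sum is the sum of the diagonal blocks of
\[
\sum_{t=1}^k\widehat R_t(I_q\otimes X)\widehat L_t .
\]
One step forms $I_q\otimes X$ by copying $X$ into all $q^2$ blocks and masking. A second computes the displayed matrix and keeps its diagonal blocks. A third adds these blocks and applies any final mask. So a step of rank $kq^2$ is three steps of rank $k$ with $q$ times the side.

Now split a sum with $r$ terms into batches of at most $kq^2$. Start from $\diag(X,0)$, and for each batch, with partial sum $Y'$, perform
\[
\diag(X,Y)\mapsto\diag(X,X,Y)\mapsto\diag(X,Y',Y)\mapsto\diag(X,Y'+Y).
\]
The outer maps are steps of rank one. The middle map has left factors $\diag(\lambda_tI,R_t,\lambda_tI)$ and right factors $\diag(I,L_t,I)$, where one $\lambda_t$ is $1$ and the others are $0$. At the end, crop and mask. All these steps have side $3v$, and the first paragraph applies to each.
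\end{proof}

\begin{lemma}\label{lem:real}
Consider a composition of $D$ maps on matrices of side at most $v$. Suppose each is a step of rank $k$, the addition of a constant matrix, or the application of $\phi$ to prescribed entries. Then it is simulated by a KDL-NN of rank $k$, side $4v$ and depth $O(D)$.
\end{lemma}
\begin{proof}
Since $\phi$ is locally Lipschitz and not affine, there are points of differentiability $z_0,z_1$ with $\phi'(z_0)\ne\phi'(z_1)\ne0$. Given a mask $M$, let $Z_{ij}=z_{M_{ij}}$. Uniformly for bounded $Y$,
\begin{align}
M\circ Y&=\lim_{\delta\to0}\frac{\phi(Z+\delta Y)-\phi(Z)-\phi(z_0+\delta Y)+\phi(z_0)}{\delta\,(\phi'(z_1)-\phi'(z_0))},\label{eq:mask}\\
Y&=\lim_{\delta\to0}\frac{\phi(z_1+\delta Y)-\phi(z_1)}{\delta\,\phi'(z_1)},\label{eq:id}
\end{align}
where scalars are added entrywise. Call a map $Y\mapsto YL+B$ \emph{one-sided}. Both $Y\mapsto M\circ Y$ and $Y\mapsto[\phi(Y),Y]$ are thus limits of an application of $\phi$, on twice as many columns, between two one-sided maps. To apply $\phi$ only on the support of $M$, mask $[\phi(Y),Y]$ by $[M,1-M]$ and add the halves.

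Composing $X\mapsto\sum_{t\le k}R_tXL_t+B$ with one-sided maps preserves its form. Locally uniform convergence of continuous maps is preserved by composition. This proves the claim for simplified KDLs. If $\phi_2=\phi$, apply \eqref{eq:id} to each $XL_t$.
\end{proof}

In the next four lemmas, $u$ is a scale. A linear map is \emph{$r$-simple} if it is a limit of compositions of $O(1)$ steps of rank $O(r)$ and side $O(u)$, and \emph{simple} if this holds with $r=1$. The property is preserved by composing $O(1)$ maps, by taking limits with the same implied constants, and by exchanging the roles of rows and columns.

\begin{lemma}\label{lem:chirp}
For every $\tau>0$, the map $X\mapsto(\tau^{ij}X_{ij})_{i,j}$ on matrices of side $O(u)$ is simple.
\end{lemma}
\begin{proof}
Pad to a square of side $v=4^h$. Identify $[v]$ with $\mathbb F_2^{2h}$ by binary expansion, and write $\oplus$ for addition there. Entrywise multiplication by a sign matrix $S=2M-1$ takes two steps of rank one: form $[M,1-M]\circ[X,X]$, then subtract the halves.

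Let $Q_{jl}=(-1)^{\langle j,l\rangle}$. Given any $f:[v]\to[v]$, put $S_{il}=(-1)^{\langle f(i),l\rangle}$. Orthogonality of characters gives
\[
v^{-1}\big((S\circ(XQ))Q\big)_{ij}=X_{i,\,j\oplus f(i)}.
\]
So $O(1)$ steps add any function of the row index to the column index, or conversely. The three additions $(a,b)\mapsto(a,a\oplus b)\mapsto(b,a\oplus b)\mapsto(b,a)$ then exchange any set of row bits with an equally large set of column bits.

Write $i=i_0+2^hi_1$ and $j=j_0+2^hj_1$, with all four digits in $[2^h]$. Then $\tau^{ij}$ is a product of four factors, each depending on one pair $(i_\alpha,j_\beta)$. Exchange $i_{1-\alpha}$ with $j_\beta$. The factor now depends only on the row index, so a diagonal left multiplication applies it. Undo the exchange, and repeat for the other factors.
\end{proof}

\begin{lemma}\label{lem:band}
Partition the rows of a $u\times u$ matrix into groups. For each group $g$, let $1\le\beta_g\le u$ be an integer, and let $A_g\in\R^{u\times u}$ satisfy $(A_g)_{jl}=0$ for $|l-j|\ge\beta_g$. The map that multiplies each row of each group $g$ on the right by $A_g$ is $r$-simple, where $r=1+u^{-1}\sum_g\beta_g$.
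\end{lemma}
\begin{proof}
We first give a construction that also uses four entrywise scalings, and then show that these scalings are simple.

Go through the groups in order, closing a batch whenever its sum of $\beta_g$ reaches $u$. There are at most $r$ batches, each with sum less than $2u$. Within a batch set
\[
\gamma_g=2\beta_g+4\sum_{h<g}\beta_h .
\]
Then $0<\gamma_g<8u$, and $|\gamma_g-\gamma_h|\ge2(\beta_g+\beta_h)$ for distinct groups of the batch. For $\tau>0$, store all matrices of the batch in disjoint bands of one $u\times9u$ matrix $L$:
\[
L_{j,\;j+\rho+\gamma_h}=\tau^{\gamma_h^2+2\gamma_h\rho}\,(A_h)_{j,j+\rho}
\qquad(|\rho|<\beta_h,\ j+\rho\in[u]).
\]
Its other entries are zero.

In each row of group $g$, scale entry $j$ by $\tau^{2\gamma_gj}$, multiply by the matrix $L$ of the batch containing $g$, and scale entry $l$ of the result by $\tau^{\gamma_g^2-2\gamma_gl}$. The multiplications together form one step $X\mapsto\sum_t\Pi_tXL_t$ of rank at most $r$, where $\Pi_t$ selects the rows of batch $t$. A term containing $(A_h)_{j,j+\rho}$ has $l=j+\rho+\gamma_h$, so its exponent of $\tau$ is
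\[
2\gamma_gj+\gamma_h^2+2\gamma_h\rho+\gamma_g^2-2\gamma_gl=(\gamma_g-\gamma_h)(\gamma_g-\gamma_h-2\rho).
\]
This is zero for $h=g$. It is positive for $h\ne g$, since $|2\rho|<|\gamma_g-\gamma_h|$. As $\tau\to0$, each row therefore tends to its product with $A_g$, shifted right by $\gamma_g$.

To undo the shifts, scale entry $l$ by $\tau^{\gamma_g^2-2\gamma_gl}$, multiply all rows by the $9u\times u$ matrix $(\tau^{(l-j)^2})_{l,j}$, and scale entry $j$ by $\tau^{2\gamma_gj}$. The total exponent is $(l-j-\gamma_g)^2$, so the limit is the left shift by $\gamma_g$.

It remains to justify the scalings. Suppose first that each row $i$ is its own group and all $\beta_i=1$. There is one batch, and $\gamma_i=4i+2$. Each scaling is then $(\tau^{\pm8})^{ij}$ times a row scaling and a column scaling, and is simple by Lemma~\ref{lem:chirp}. This proves the lemma in this case, where it says that entrywise multiplication by an \emph{arbitrary} matrix is simple. Applied with $9u$ in place of $u$, that statement supplies the four scalings in general.
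\end{proof}

A \emph{gather} on matrices is a map in which each output entry is zero or a prescribed input entry. A \emph{scatter} is the adjoint of a gather.

\begin{lemma}\label{lem:route}
Let $u$ be a power of two and $K\ge2$. Every gather or scatter on $u\times u$ matrices is a composition of $O(1+\log u/\log K)$ maps that are $K$-simple. It is also exactly a composition of $O(1+\log u)$ steps of rank one and side $O(u)$ whose factors have entries in $\{0,1\}$.
\end{lemma}
\begin{proof}
Pad to side $2u$. Divide the row bits, and separately the column bits, into digits of at most $\lfloor\log K\rfloor$ bits, using $\nu=O(1+\log u/\log K)$ digits in all. Call a linear map with coefficients in $\{0,1\}$ \emph{local} if it only connects positions that agree outside one fixed digit. Masks and adjoints of local maps are local.

Suppose the digit is a column digit; the other case is symmetric. After a permutation of the columns, a local map multiplies each row by a block diagonal matrix with blocks of order at most $K$. It is therefore $K$-simple by Lemma~\ref{lem:band}. For $K=2$ it has the form $M\circ X+M'\circ(XL)$, where the permutation matrix $L$ flips one bit. This takes two exact steps: form $[M,M']\circ(X[I,L])$, then add the halves. It now suffices to factor a gather into $O(\nu)$ local maps.

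A permutation of positions is a product of $2\nu-1$ local permutations. Indeed, write the set of positions as $\mathcal A\times\mathcal B$, where $\mathcal A$ is the range of one digit. Joining the $\mathcal B$-coordinate of each position to that of its image gives an $|\mathcal A|$-regular bipartite multigraph. By K\"onig's theorem it has a proper edge coloring by $\mathcal A$. Change each $\mathcal A$-coordinate to the color of its edge, then change the $\mathcal B$-coordinate to its final value, and then do so for the $\mathcal A$-coordinate. The middle map is one permutation of $\mathcal B$ per color, and these factor simultaneously by induction.

For a general gather, round the number of copies required of each used input up to a power of two. These numbers sum to at most $2u^2$. Number the positions by concatenating row and column bits, and allot consecutive intervals of these lengths in decreasing order. An interval of length $2^e$ then starts at a multiple of $2^e$. Permute each used input to the start of its interval. For each digit in turn, let every position of an interval of length $2^e$ read from the position obtained by clearing those of its $e$ lowest bits that lie in the digit. These $\nu$ local maps fill each interval with its first entry. A permutation and a mask deliver the required copies.
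\end{proof}

\begin{lemma}\label{lem:pack}
Let $T$ be tied of type $(w,m)$. There is a power of two $u=\Theta(\sqrt m)$ such that $\mat(\bm x)\mapsto\mat(T\bm x)$ is, up to padding and cropping, the composition of a gather, a $(1+w/m)$-simple map and a scatter on $4u\times4u$ matrices.
\end{lemma}
\begin{proof}
Pad $a_g,b_g,c_g$ to powers of two. Cut $V_g$ into squares of side $\min(b_g,c_g)$ and treat each as a separate product. The gather supplies repeated inputs, and the scatter adds partial results. The new input matrices from product $g$ have $a_g\max(b_g,c_g)$ entries in total. Next, if an input matrix has more rows than columns, cut it into squares and give each a copy of the weight matrix. These copies have as many entries as that input matrix. We may thus assume that all dimensions are powers of two and
\begin{equation}\label{eq:normal}
a_g\le b_g=c_g,\qquad \sum_ga_gb_g=O(m),\qquad\sum_gb_g^2=O(w+m).
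\end{equation}
Let $u$ be the least power of two with $u^2\ge m+\sum_ga_gb_g$.

For each power of two $b\le u$, sort the $X_g$ with $b_g=b$ by decreasing $a_g$. Place them side by side, $u/b$ at a time, in strips of $u$ columns. A strip is as tall as its tallest member. The first strip has height at most $b$. Any later one has height at most the average $a_g$ in the preceding full strip, which is $u^{-1}\sum a_gb_g$ summed over that strip. For $b_g>u$, cut $X_g$ into $b_g/u$ slabs of $u$ columns, using $a_gb_g/u$ rows in all. Stack the strips and slabs. Since $\sum_{b\le u}b<2u$, they occupy at most $2u+u^{-1}\sum_ga_gb_g\le3u$ rows. A gather produces this arrangement.

Each strip must be multiplied by the block diagonal matrix of its weights, padded with zeros, for which we can take $\beta=b$. At most one strip for each $b$ is incomplete, so the sum of these $\beta$ is at most $2u+u^{-1}\sum_gb_g^2$. Apply Lemma~\ref{lem:band} at side $4u$, with all remaining rows in one group whose matrix is the identity. By \eqref{eq:normal}, this map is $(1+w/m)$-simple.

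For $b_g>u$, slab $j$ of $X_gV_g$ is the sum over $i$ of slab $i$ of $X_g$ times a $u\times u$ block of $V_g$. Each summand has the form $RXL$, where $R$ moves the rows of slab $i$ to those of slab $j$. With one more term to retain the strips, this is a step of rank at most $1+u^{-2}\sum_gb_g^2=O(1+w/m)$. A scatter now gives $\mat(T\bm x)$.
\end{proof}

We turn to the lower bound. A \emph{formal Jacobian} of an architecture is a linear map obtained by choosing its weights, deleting its biases, and replacing the activation at each node by multiplication by an arbitrary real \emph{slope}. We allow slopes at nodes without an activation as well.

\begin{lemma}\label{lem:jac}
Let $\phi$ be tame. If a KDL or pruned architecture simulates a linear map $T$, then $T$ is a limit of its formal Jacobians.
\end{lemma}
\begin{proof}
Choose a network $F$ such that every coordinate of $G=F-T$ is at most $\varepsilon$ in absolute value on $[0,1]^d$. The subset of the cube where $\partial_jG_i$ exists and exceeds $\sqrt\varepsilon$ belongs to a definable family, indexed by $\varepsilon$ and the parameters. In an o-minimal structure, the members of a definable family have a bounded number of connected components \cite[Chapter~3]{vdD}. So this set meets each line parallel to the $j$th axis in at most $C_0$ intervals or points, with $C_0$ independent of the line, of $\varepsilon$ and of the parameters.

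On each such interval $G_i$ increases at a rate exceeding $\sqrt\varepsilon$, so the interval has length at most $2\sqrt\varepsilon$. The same holds for $-G_i$. By Fubini's theorem, the measure of the set where some $|\partial_jG_i|$ exceeds $\sqrt\varepsilon$ tends to zero with $\varepsilon$. By Rademacher's theorem, for small $\varepsilon$ there is a point of the cube outside this set at which every node input $z$ and output $\phi(z)$ is differentiable.

At that point, the local Lipschitz property shows that $\nabla\phi(z)$ vanishes in every direction in which $\nabla z$ does. Hence $\nabla\phi(z)$ is a scalar multiple of $\nabla z$. The Jacobian of $F$ there is thus a formal Jacobian, and it is entrywise within $\sqrt\varepsilon$ of $T$.
\end{proof}

The formal Jacobian of the layer \eqref{eq:kdl} is $X\mapsto\Xi\circ\sum_tR_t(\Xi_t\circ(XL_t))$, where $\Xi$ and $\Xi_t$ contain the slopes. It is linear in each of the four groups of variables $(L_t)_t$, $(R_t)_t$, $(\Xi_t)_t$ and $\Xi$. So the formal Jacobian $J$ of a KDL-NN with depth $D$ and $P$ parameters is linear in each of $4D$ groups. Their sizes $p_1,\dots,p_{4D}$ sum to at most $P$, since every node has a bias.

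\begin{lemma}\label{lem:count}
Let $\phi$ be tame, and fix a KDL architecture from $\R^N$ to $\R^N$. If $P<N^2$, the matrices it simulates lie in the zero set of a nonzero polynomial. For any $P$, it simulates at most $\prod_{e=1}^{4D}\binom{p_e+N}{N}$ permutation matrices.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:jac}, a polynomial identity among the entries of $J$ also holds for every simulated matrix. If $P<N^2$, the $N^2$ entries of $J$ are algebraically dependent, which proves the first claim.

For each simulated permutation $\pi$, consider the polynomial $h_\pi=\prod_iJ_{i,\pi(i)}$. The corresponding product of matrix entries equals one at the matrix of $\pi$ and zero at every other permutation matrix. Evaluating a linear relation at the simulated permutations shows that the $h_\pi$ are linearly independent. They have degree at most $N$ in each group of variables, and the space of such polynomials has the stated dimension.
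\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $K=kn^2/m\ge2$. By Lemmas~\ref{lem:pack} and \ref{lem:route}, a tied map is a limit of compositions of $O(1+\log m/\log K)$ steps of rank $O(K)$ and $O(1)$ steps of rank $O(1+w/m)$. All have side at most some $v=\Theta(\sqrt m)$. Let $q=\lfloor n/(12v)\rfloor$. For large $C$ we have $q\ge1$, and then $kq^2=\Theta(K)$. Lemma~\ref{lem:exchange} replaces these steps by
\[
O\Big(1+\frac{\log m}{\log K}+\frac{w}{mK}\Big)=O(\Delta)
\]
steps of rank $k$ and side $n/4$. Append the bias and the activation, concatenate the $H$ layers, and apply Lemma~\ref{lem:real}. The resulting architecture is the same all along each limit, so it simulates the tied network. Identity steps supply any unused depth.

(b) With $N=\lfloor\sqrt w/4\rfloor$, every $N\times N$ matrix has type $(w,m)$. Lemma~\ref{lem:count} gives $4kn^2D\ge N^2=\Omega(w)$. With $N=\lfloor m/4\rfloor$, every $N\times N$ permutation matrix has type $(w,m)$. Since $p_e\le kn^2$, the same lemma gives
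\[
(N/3)^N\le N!\le\binom{kn^2+N}{N}^{4D}\le\big(3(1+kn^2/N)\big)^{4DN}.
\]
Hence $D=\Omega(\log m/\log(kn^2/m))$. Together with $D\ge1$, these two bounds give $D\ge c\Delta$.
\end{proof}

\section{Proofs of the Remaining Results}\label{app:rest}
We treat the three corollaries first.

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Use the construction above with $k=1$ and side $\lceil\sqrt{Cm_\ell}\,\rceil$ for layer $\ell$. It takes $O(w_\ell/m_\ell+\log m_\ell)$ KDLs with $O(m_\ell)$ parameters each. A KDL joining two consecutive parts has $O(m_\ell+m_{\ell+1})$ parameters. This proves the upper bound.

For the lower bound, an architecture with given input is specified by the rank and the two output dimensions of each layer. If it has at most $P$ parameters, these positive integers sum to at most $3P$, so there are at most $2^{3P}$ architectures. Finitely many zero sets of nonzero polynomials cannot cover $\R^{N\times N}$. Lemma~\ref{lem:count} with $N=\lfloor\sqrt w/4\rfloor$ therefore shows that some dense map needs $P=\Omega(w)$.

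Now let $N=\lfloor m/4\rfloor$. An architecture that simulates a permutation has an invertible formal Jacobian, by Lemma~\ref{lem:jac}. Each layer then has at least $N$ outputs, so $DN\le P$. By Lemma~\ref{lem:count}, it simulates at most $2^{P+4DN}\le2^{5P}$ permutations. Covering all permutations requires $N!\le2^{8P}$, that is, $P=\Omega(m\log m)$. Take the harder of the two examples.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
The bound on $P$ follows from Corollary~\ref{cor:par}, since the error inequality is strict. Conversely, a rank-one KDL from $p\times q$ to $p'\times q'$ matrices consists of two tied layers, of types $(qq',\,2pq+2pq')$ and $(pp',\,2pq'+2p'q')$. Here $qq'$, $pp'$, $pq'$ and $p'q'$ count its weights and biases. The number $pq$ counts biases of the preceding layer, or is at most $4d$ for the first layer. Summing gives $s=O(P+d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixer}]
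It suffices to simulate a simplified rank-one KDL of side $n$ by $O(1)$ blocks. Use an $n\times2n$ state whose left half holds $X$. By \eqref{eq:id}, part of a residual branch can cancel the skip connection. So a block with hidden width $O(n)$ simulates $Z\mapsto RZ+\bm b\bm 1^T$, or $Z\mapsto ZL+\bm 1\bm b^T$, or the application of $\phi$ to prescribed columns. Only the addition of an arbitrary matrix $B$ remains.

As $\phi$ is not a polynomial, the functions $z\mapsto\phi(\lambda z+\mu)$ span a dense subspace of $C([0,n])$ \cite{Leshno}. Hence some matrix $E=(\phi(\lambda_ji+\mu_j))_{i,j\in[n]}$ is invertible. Clear the right half of the state, add $i$ to every entry of row $i$, and subtract the right half from the left. Scale and shift the columns of the right half and apply $\phi$ to them. The state is now $[X,E]$, and a right multiplication adds $E(E^{-1}B)=B$ to $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
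It suffices to treat one layer, with $s=w+m$, and sum over layers. Starting from \eqref{eq:normal}, cut each $V_g$ into $a_g\times a_g$ tiles and treat each tile as a separate product. Every product now multiplies two $a\times a$ matrices, where $a$ is one of $O(\log s)$ powers of two. If there are $N_a$ products of size $a$, then $\sum_aN_aa^2=O(s)$.

Behrend \cite{Behrend} constructed sets $S\subset[\nu]$ of size $\nu\,2^{-O(\sqrt{\log\nu})}$ in which $\alpha'+\alpha''=2\alpha$ forces $\alpha'=\alpha''=\alpha$. For each $a$ with $N_a>0$ we can thus choose $\nu$ and $S$ with
\[
\nu|S|\ge N_a,\qquad\nu^2\le N_a\,2^{O(\sqrt{\log s})}.
\]
Label the products by distinct pairs $(i,\alpha)\in[\nu]\times S$. In two arrays of $3\nu\times3\nu$ blocks, put the data of product $(i,\alpha)$ at $(i,i+\alpha)$ and its weights at $(i+\alpha,i+2\alpha)$, with zeros elsewhere. Multiply the arrays. Data labeled $(i,\alpha')$ and weights labeled $(i'',\alpha'')$ contribute to block $(i,i+2\alpha)$ only if
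\[
i+\alpha'=i''+\alpha'',\qquad i+2\alpha=i''+2\alpha''.
\]
Then $\alpha'+\alpha''=2\alpha$, so $\alpha'=\alpha''=\alpha$ and $i''=i$. That block is therefore exactly the desired product.

Place the arrays for different $a$ along a diagonal. The tied map is now a gather, one right multiplication and a scatter, at side $\sqrt s\,2^{O(\sqrt{\log s})}$. The exact part of Lemma~\ref{lem:route} gives $O(\log s)$ steps of rank one. For ReLU, \eqref{eq:mask} and \eqref{eq:id} hold without limits on any bounded set if $\delta=1$ and $z_1=-z_0$ is large. Lemma~\ref{lem:real} is then exact, and its one-sided maps only duplicate entries of the weight matrices and change their signs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Suppose every map $T_L:X\mapsto XL$ is simulated with at most $s$ edges. Slopes can be absorbed into incoming weights. By Lemma~\ref{lem:jac}, each $T_L$ thus lies in the complex Zariski closure $\mathcal V$ of the maps computed by linear circuits on some graph with at most $s$ edges. Up to isolated hidden nodes there are finitely many such graphs. So a single $\mathcal V$ contains the whole linear space $\mathcal Y=\{T_L:L\in\mathbb C^{n\times n}\}$.

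The derivative of a circuit's matrix with respect to one edge weight has rank at most one, since every path through the edge splits there. At generic points of the irreducible variety $\mathcal V$, the tangent space is therefore spanned by $s$ matrices of rank at most one. By the generic validity of Whitney's condition (a) \cite{Whitney}, there is $y\in\mathcal Y$ such that every limit of tangent spaces at smooth points of $\mathcal V$ tending to $y$ contains $\mathcal Y$. Approach $y$ through generic points, and pass to a subsequence along which the tangent spaces converge. The maps $T_L$, with $L$ ranging over the matrix units, are then simultaneously approximated within spans of $s$ matrices of rank at most one.

These maps are the slices of the $n\times n$ matrix multiplication tensor, so its border rank is at most $s$. That border rank is at least $n^\omega$ by Bini's theorem \cite{Bini}.
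\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Behrend} F.~A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946), pp.~331--332.
\bibitem{Benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.
\bibitem{Bini} D.~Bini, \emph{Relations between exact and approximate bilinear algorithms. Applications}, Calcolo, 17 (1980), pp.~87--97.
\bibitem{DLoR} Y.~Chen, A.~Li, J.~Kim, and J.~Lavaei, \emph{Structural correspondence and universal approximation in diagonal plus low-rank neural networks}, arXiv:2605.05659, 2026.
\bibitem{Kaleidoscope} T.~Dao et al., \emph{Kaleidoscope: An efficient, learnable representation for all structured linear maps}, ICLR, 2020.
\bibitem{Monarch} T.~Dao et al., \emph{Monarch: Expressive structured matrices for efficient and accurate training}, ICML, 2022.
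\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{Hameed} M.~G.~A. Hameed, M.~S. Tahaei, A.~Mosleh, and V.~Partovi Nia, \emph{Convolutional neural network compression through generalized Kronecker product decomposition}, AAAI, 2022.
\bibitem{HK} T.~Hayase and R.~Karakida, \emph{Understanding MLP-Mixer as a wide and sparse MLP}, ICML, 2024.
\bibitem{HKN} J.~D. Hogue, R.~M. Kirby, and A.~Narayan, \emph{Weight matrix dimensionality reduction in deep learning via Kronecker multi-layer architectures}, arXiv:2204.04273, 2022.
\bibitem{KL} P.~Kidger and T.~Lyons, \emph{Universal approximation with deep narrow networks}, COLT, 2020.
\bibitem{Leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks, 6 (1993), pp.~861--867.
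\bibitem{NC} M.~A. Nielsen and I.~L. Chuang, \emph{Quantum Computation and Quantum Information}, Cambridge University Press, 2000.
\bibitem{PY} N.~Pippenger and A.~C.-C. Yao, \emph{Rearrangeable networks with limited depth}, SIAM J. Algebraic Discrete Methods, 3 (1982), pp.~411--417.
\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi, \emph{Triple systems with no six points carrying three triangles}, Colloq. Math. Soc. J\'anos Bolyai, 18 (1978), pp.~939--945.
\bibitem{SS} V.~Shoup and R.~Smolensky, \emph{Lower bounds for polynomial evaluation and interpolation problems}, Comput. Complexity, 6 (1997), pp.~301--311.
\bibitem{Strassen} V.~Strassen, \emph{Relative bilinear complexity and matrix multiplication}, J. Reine Angew. Math., 375/376 (1987), pp.~406--443.
\bibitem{Thompson} C.~D. Thompson, \emph{Generalized connection networks for parallel processor intercommunication}, IEEE Trans. Comput., C-27 (1978), pp.~1119--1125.
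\bibitem{Mixer} I.~Tolstikhin et al., \emph{MLP-Mixer: An all-MLP architecture for vision}, NeurIPS, 2021.
\bibitem{VLP} C.~F. Van Loan and N.~Pitsianis, \emph{Approximation with Kronecker products}, in Linear Algebra for Large Scale and Real-Time Applications, Kluwer, 1993, pp.~293--314.
\bibitem{Whitney} H.~Whitney, \emph{Tangents to an analytic variety}, Ann. of Math., 81 (1965), pp.~496--549.
\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc., 9 (1996), pp.~1051--1094.
\bibitem{Zhou} S.~Zhou, J.-N. Wu, Y.~Wu, and X.~Zhou, \emph{Exploiting local structures with the Kronecker layer in convolutional networks}, arXiv:1512.09194, 2015.
\end{thebibliography}

\end{document}
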